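# The Communication Cost of Testing Untrusted Sources for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that collects data from outside parties can decide whom to trust by measuring the discrepancy between each party's data and a reference dataset. When neither dataset may be moved, it has been proposed to do this interactively, by exchanging gradients. We determine how much interaction can save. For linear classifiers on $\{0,1\}^d$ with the 0/1 loss, telling discrepancy at least $\varepsilon$ from discrepancy at most $\varepsilon/\gamma$ takes $\Theta(d^2/\varepsilon^2)$ bits in the worst case. This holds for every fixed $\gamma\ge2$, large $d$, and every sufficiently small $\varepsilon\ge1/\mathrm{poly}(d)$. In this range, sending a random subsample of the raw data is therefore optimal, up to a constant factor, among all randomized protocols. The lower bound also applies to the Shannon information that the parties reveal to each other. In the same range, it determines the communication complexity of two-party proper agnostic learning of halfspaces on the cube.

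## 1. Introduction

Konstantinov and Lampert (2019) learn from unreliable sources by comparing each one with a trusted reference dataset. Their measure of trust is the *discrepancy*: the largest difference between the losses of one hypothesis on the two datasets. Sources with large discrepancy receive little weight.

Part of the appeal of their method is that it extends to decentralized and private data. They describe two implementations. If the reference data can be shared, it is sent to the sources. If it cannot, the learner searches for the maximizing hypothesis through gradient queries to the source. The cost of this search is not analyzed. One might hope that it is small, since the answer is a single number and a constant-factor approximation would serve.

We ask *how much communication any protocol needs in order to test the discrepancy*. We study linear classifiers with the 0/1 loss, the setting of their experiments, over $d$ binary features. A random subsample of $O(d/\varepsilon^2)$ points preserves the discrepancy to within $\varepsilon$, so $O(d^2/\varepsilon^2)$ bits suffice.

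Our main result is a *matching lower bound* for large $d$ and all sufficiently small $\varepsilon\ge1/\mathrm{poly}(d)$. It allows any number of rounds, shared randomness, unlimited computation and any constant approximation factor. It remains tight up to powers of $\log(1/\varepsilon)$ down to $\varepsilon=2^{-\sqrt d}$.

In the polynomial range, the first implementation of Konstantinov and Lampert is thus optimal once the reference set is subsampled. On our hard datasets, the second must exchange a constant fraction of the size of the raw data. Moreover, every protocol reveals a constant fraction of one party's data to the other, in the sense of mutual information.

## 2. Related work

The discrepancy comes from change detection and domain adaptation (Kifer et al., 2004; Mohri and Muñoz Medina, 2012). Konstantinov et al. (2020) use it to filter sources without a reference set. Mansour et al. (2020) instead validate candidate predictors on the reference data. Chandrasekaran et al. (2024) show that a related discrepancy for halfspaces is NP-hard to test, which does not bear on communication.

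*Distributed classification* was studied by Balcan et al. (2012) and Daumé et al. (2012). The closest lower bounds are due to Kane et al. (2019) and Braverman et al. (2021), and we compare with them after Theorem 1. Vempala et al. (2020) treat regression and linear programming.

In *distributed estimation*, Huang and Yi (2014) bound the cost of building an $\varepsilon$-approximation, which contains far more than one number. Andoni et al. (2019) study two-party closeness testing of discrete distributions. Gopalan et al. (2025) show that the quadratic dependence on $1/\varepsilon$ can be reduced to linear when estimating the expectation of a fixed function of the two parties' samples. No such saving is possible for the discrepancy.

Our proof borrows several techniques:

- The direct-sum argument follows Bar-Yossef et al. (2004) and Barak et al. (2010).
- Passing from a bound on rectangles to a bound on information follows an idea of Braverman and Weinstein (2012).
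- Lemma 2 uses a case of the principle that bounded independence plus noise fools products (Haramaty et al., 2018).
- Sparse parities are a standard source of bounded independence (see Mossel et al., 2003).
- The Hadamard basis has been used to obtain $1/\varepsilon^2$ factors in sketching lower bounds (Li et al., 2020).

## 3. Testing a source at a distance

### 3.1 Theory

**Setup.** Let $\mathcal X=\{0,1\}^d$ and $\mathcal Y=\{\pm1\}$, and let $\mathcal H$ consist of the classifiers $x\mapsto\operatorname{sgn}(\langle w,x\rangle+w_0)$. The source holds a dataset $S$ and the learner holds a reference dataset $S_T$, each of $m$ labeled points. With $\operatorname{err}$ denoting empirical 0/1 loss,

$$d_{\mathcal H}(S,S_T)=\sup_{h\in\mathcal H}\,\lvert\operatorname{err}_S(h)-\operatorname{err}_{S_T}(h)\rvert .$$

A protocol exchanges a bounded number of bits, and may use private coins and public coins $R$. Its transcript $\Pi$ includes the answer. An *$(\varepsilon,\gamma)$-tester* must answer "close" if $d_{\mathcal H}\le\varepsilon/\gamma$ and "far" if $d_{\mathcal H}\ge\varepsilon$, with probability at least $9/10$ on every such input. Logarithms are in base two.

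**Measuring what is revealed.** For a distribution $P$ on inputs, the *leakage* of a protocol, also called its internal information cost, is

$$\operatorname{Leak}_P=I(S;\Pi\mid S_T,R)+I(S_T;\Pi\mid S,R).$$

It is at most the expected number of bits exchanged under $P$ (Braverman and Rao, 2011).

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\gamma\ge2$ and $\varepsilon\in(0,1)$. Put*

$$\ell=\left\lceil\frac{4\log(1/\varepsilon)}{\log d}\right\rceil,\qquad \Lambda=\gamma\ell,$$

*and assume $\Lambda\le c\min\{\sqrt d,\ \varepsilon^{-1/7}\}$. Then there are $m\le d/\varepsilon^2$ and a distribution $P_0$ on pairs of $m$-point datasets such that every $(\varepsilon,\gamma)$-tester for datasets of this size has*

$$\operatorname{Leak}_{P_0}\ \ge\ \frac{c}{\Lambda^{30}}\cdot\frac{d^2}{\varepsilon^2}.$$

The construction is in Section 4 and the proof is in Appendix A.

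Fix $a>0$ and $\gamma\ge2$. We call $d^{-a}\le\varepsilon\le\varepsilon_0(a,\gamma)$ the *polynomial range*, where $\varepsilon_0$ is a sufficiently small constant. This forces $d$ to be large. In this range $\Lambda$ is bounded, the assumption holds, and the bound is $\Omega(d^2/\varepsilon^2)$. Asymptotic constants in the main text may depend on $a$ and $\gamma$. For fixed $\gamma$, large $d$ and $2^{-\sqrt d}\le\varepsilon\le\varepsilon_0$, the assumption still holds and $\Lambda=O(\log(1/\varepsilon))$.

Kane et al. (2019) prove a lower bound of about $1/\varepsilon$ for two-party agnostic learning of a class of VC dimension one. Braverman et al. (2021) prove a bound of order $d\log(n/d)$ for exact separation by halfspaces over a suitable $n$-point domain. We know of no earlier interactive lower bound of order $d^2/\varepsilon^2$ for halfspaces, either for the discrepancy or for proper learning.

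### 3.2 From the bound to optimal protocols

**A matching protocol.** The learner draws $O(d/\varepsilon^2)$ points from $S_T$ with replacement and sends them to the source. By VC uniform convergence, with probability at least $9/10$ every hypothesis has the same loss on the subsample as on $S_T$, up to $\varepsilon/5$. The source computes its discrepancy to the subsample and compares it with $3\varepsilon/4$.

**Corollary 1.** *In the polynomial range, each of the following tasks has randomized communication complexity $\Theta(d^2/\varepsilon^2)$, in the worst case over dataset sizes and with success probability $9/10$:*

1. *$(\varepsilon,\gamma)$-testing the discrepancy;*
2. *estimating the discrepancy to within $\pm\varepsilon$;*
3. *proper agnostic learning, where one party must output $h\in\mathcal H$ whose error on the union of the datasets is within $\varepsilon$ of the minimum.*

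The corollaries are proved in Appendix B.

**Discussion.** The lower bound also holds for testing the population discrepancy from any number of i.i.d. samples, because each party can treat its dataset as a distribution and sample from it.

All labels in our construction are $+1$, so the bound applies to the unlabeled distance of Kifer et al. (2004). It also applies to every nonincreasing margin loss with limits 1 and 0, such as the sigmoid or ramp loss, when the weights are unrestricted. Such a loss is a mixture of threshold losses, and scaling the weights recovers the 0/1 loss. Hence the two discrepancies coincide on our datasets.

### 3.3 Consequences for privacy and decentralization

All statements in this subsection concern the polynomial range.

**When the reference data can be sent.** With $N$ sources, the learner can send its subsample to each of them. On point-to-point links, nothing is gained by testing the sources jointly.

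**Corollary 2.** *Suppose each of $N$ sources communicates only with the learner, over its own link. Suppose that for each $i$ the verdict on source $i$ must meet the requirement of an $(\varepsilon,\gamma)$-tester, whatever the other sources hold. Then the worst-case total communication is $\Theta(Nd^2/\varepsilon^2)$.*

**When it must stay with the learner.** A gradient query with $B$-bit coordinates exchanges $O(Bd)$ bits. Any gradient-based tester therefore needs $\Omega(d/(B\varepsilon^2))$ queries, whatever surrogate loss and optimizer it uses. On the hard datasets this is $\Omega(m/B)$ queries.

Keeping both datasets in place also does not keep them secret. A dataset occupies $m(d+1)$ bits, and by Theorem 1 one party learns $\Omega(md)$ bits about the other's data. Cryptography can hide this information from a computationally bounded party, but the bits must still be sent.

## 4. The hard datasets

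The two datasets are noisy copies of each other. Their difference is made of about $d/\varepsilon^2$ orthogonal blocks. If every block is pure noise, the discrepancy is small. If one block correlates with a word of a certain code, some halfspace detects it. Each party's own view of that block is masked by much larger shared noise, and checking a single block costs about $d$ bits.

### 4.1 Parameters and a code

Let $\sigma$ be the largest power of two not exceeding $(C_0\Lambda)^{-6}$, where $C_0$ is a large absolute constant. Choose $q\in\{2\log(1/\sigma),\,2\log(1/\sigma)+1\}$ so that $p=q+\ell$ is even. Set

$$D=8\left\lfloor\frac{d}{8(p+1)}\right\rfloor,\qquad \kappa=\frac D4,\qquad n=\frac{D}{256\sigma^2}.$$

Let $k=2^\nu$ be the largest power of two not exceeding $\sigma^2/(289p\varepsilon^2)$, and let $m=kn$.

Given maps $\iota_1,\dots,\iota_q:[n]\to[D]$, a seed $\omega\in\{\pm1\}^{q\times D}$ defines a *codeword* $g\in\{\pm1\}^n$ by

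$$g_i=\prod_{r=1}^q\omega_{r,\iota_r(i)}.$$

We fix the maps so that, for a uniform seed, any $\kappa$ coordinates of $g$ are independent and uniform (Lemma 1).

### 4.2 Blocks and datasets

A *block* is a pair $(U,V)=(W+Z,\,W-Z)$ of vectors in $\mathbb R^n$, where $W$ is standard Gaussian and independent of $Z$. We use two laws for a block.

- Under the **null law** $\mu_0$, $Z\sim\mathcal N(0,\sigma^2I)$.
- Under the **planted law** $\mu_1$, we draw a codeword $g$ from a uniform seed. The $Z_i$ are then independent, with density $1+\frac12g_i\operatorname{sgn}(z)$ relative to $\mathcal N(0,\sigma^2)$.

Take $kD$ independent blocks $(U^b,V^b)$, indexed by $b=(t,j)\in\{0,1\}^\nu\times[D]$. Data points are indexed by $u=(s,i)\in\{0,1\}^\nu\times[n]$. With $\chi_t(s)=(-1)^{\langle t,s\rangle}$, define the orthogonal transform

$$\tilde U_{u,j}=\frac1{\sqrt k}\sum_t\chi_t(s)\,U^{(t,j)}_i,$$

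and define $\tilde V,\tilde W,\tilde Z$ in the same way.

Split the $\nu$ bits of $s$ into $\ell$ groups of at most $\log D$ bits each, allowing empty groups. The source point $X_u$ consists of:

1. the one-hot encodings of $\iota_1(i),\dots,\iota_q(i)$;
2. for each group, the parities of all subsets of the bits of $s$ in that group;
3. the $D$ *private bits* $\mathbf 1\{\tilde U_{u,j}>0\}$, for $j\in[D]$.

This uses at most $(p+1)D\le d$ features, and we pad with zeros. The reference point $X'_u$ is built in the same way from $\tilde V$. All labels are $+1$. Thus $S$ is a function of $U=(U^b)_b$, and $S_T$ is a function of $V=(V^b)_b$.

Let $P_0$ be the law in which every block is null. Let $P_b$ be the law in which block $b$ is planted and all others are null.

## 5. Conclusion

For linear classifiers in the polynomial range, interaction saves at most a constant factor in the worst-case cost of testing the discrepancy. The result concerns this measure of trust, and proper learning. It does not rule out cheaper improper learning, or cheaper methods that only validate a source's predictor.

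We have not optimized the exponent 30. The correct dependence on a growing gap $\gamma$ remains open, as does the regime of exponentially small $\varepsilon$.

## A. Proof of Theorem 1

The letter $C$ denotes absolute constants that do not depend on $C_0$. We fix $C_0$ first and then take $c$ small enough. We use four known facts.

**(F1) Entropy bound** (Dudley, 1967; Haussler, 1995). In every empirical $L_2$ metric, $\mathcal H$ has $\delta$-covering number at most $(C/\delta)^{Cd}$ for $\delta\le1$. Let $\mathcal F\subseteq[-1,1]^m$ contain $0$ and satisfy the same bound, and put $\varrho^2=\sup_{f\in\mathcal F}\frac1m\sum_uf_u^2$. For independent uniform signs $\tau_u$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_u\tau_uf_u\Big|\le C\sqrt{\frac dm}\int_0^\varrho\sqrt{\log(C/\delta)}\,d\delta\le C\varrho^{4/5}\sqrt{\frac dm}.$$

**(F2) Noise sensitivity** (Peres, 2004; see O'Donnell, 2014). If each bit of a uniform input is flipped independently with probability $\delta\le1/2$, a halfspace changes value with probability at most $C\sqrt\delta$.

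**(F3) Majority and parity** (see O'Donnell, 2014). For even $p\ge2$, the top Fourier coefficient of majority on $p+1$ bits has absolute value $\eta_p=2^{-p}\binom p{p/2}\ge(2p)^{-1/2}$.

**(F4) Hypercontractivity** (Nelson, 1973). Let the pairs $(U_i,V_i)$ be independent and jointly Gaussian with correlation $\rho\in[0,1]$. Then $\mathbb E f(U)f'(V)\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$ for all $f,f'\ge0$.

### A.1 The construction is well defined

Since $p\le\ell+1+2\log(1/\sigma)\le C\ell\sigma^{-1/30}$, we have

$$\gamma p\,\sigma^{1/5}\le C\Lambda\sigma^{1/6}\le C/C_0. \tag{1}$$

For large $C_0$, this gives $p\le\sigma^{-1/5}$. Also $\sigma\le1/16$, so $n$ is an integer.

The assumption $\varepsilon\le(c/\Lambda)^7$ gives $\varepsilon\le\sigma^{11/10}/17\le\sigma/(17\sqrt p)$ for small $c$. Hence $k\ge1$, and

$$\frac{\sigma^2}{578p\varepsilon^2}<k\le\frac{\sigma^2}{289p\varepsilon^2}. \tag{2}$$

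In particular $m=kn\le d/\varepsilon^2$.

Once $C_0$ is fixed, $p=O(\Lambda)$. The assumption $\Lambda\le c\sqrt d$ then gives

$$D\ge\frac d{2(p+1)}\ge2\sqrt d. \tag{3}$$

It also lets us assume that $D$ exceeds any given constant. Finally,

$$\nu\le2\log(1/\varepsilon)\le\tfrac\ell2\log d\le\ell\lfloor\log D\rfloor,$$

so the bits of $s$ can be grouped as required.

**Lemma 1.** *There are maps $\iota_1,\dots,\iota_q$ for which the codeword of a uniform seed is $\kappa$-wise uniform.*

*Proof.* Choose the maps independently and uniformly. For a nonempty $J\subseteq[n]$, the product $\prod_{i\in J}g_i$ is unbiased unless every $\iota_r$ takes each value an even number of times on $J$. Let $|J|=v$. A union bound over perfect matchings of $J$ shows that this happens for one map with probability at most $(v/D)^{v/2}$.

For $v\le\kappa=D/4$, the expected number of bad sets of size $v$ is therefore at most

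$$\left(\frac{en}{v}\Big(\frac vD\Big)^{q/2}\right)^v\le\left(\frac{en}{D}\,2^{2-q}\right)^v\le\Big(\frac{e}{64}\Big)^v,$$

where we used $2^{-q}\le\sigma^2$. The sum over $v\ge1$ is less than one. For some choice of maps, then, all nonempty products of at most $\kappa$ coordinates are unbiased. ∎

### A.2 The discrepancy under the two laws

**Proposition 1.** *Under $P_0$, $d_{\mathcal H}(S,S_T)\le\varepsilon/\gamma$ with probability at least $0.99$.*

*Proof.* By orthogonality, all entries of $\tilde W$ and $\tilde Z$ are independent centered Gaussians, with variances $1$ and $\sigma^2$ respectively. The pairs $(X_u,X'_u)$ are thus independent, and each pair is exchangeable.

The private bits of $X_u$ are uniform. Those of $X'_u$ are obtained from them by independent flips, each of probability

$$\Pr\big(|\tilde W_{u,j}|<|\tilde Z_{u,j}|\big)=\tfrac2\pi\arctan\sigma\le\sigma.$$

The other features of the two points are fixed and equal.

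Put $F_h(u)=\frac12(h(X_u)-h(X'_u))\in\{-1,0,1\}$, so that $d_{\mathcal H}=\sup_h|\frac1m\sum_uF_h(u)|$. By (F2), $\mathbb E|F_h(u)|\le C\sqrt\sigma$ for all $h$ and $u$. The classes $\{F_h\}$ and $\{|F_h|\}$ contain $0$. They inherit the covering bound of $\mathcal H$ on the $2m$ points.

By (3), $d/m\le Cp\sigma^2/k$. Together with (2) and $p\sigma\le1$, this gives

$$\sqrt{d/m}\le C\min\{p\varepsilon,\sqrt\sigma\}.$$

Let $\varrho^2=\sup_h\frac1m\sum_u|F_h(u)|$. Symmetrization and (F1) yield

$$\mathbb E\varrho^2\le C\sqrt\sigma+C\sqrt{d/m}\le C\sqrt\sigma.$$

By exchangeability, multiplying each $F_h(u)$ by an independent uniform sign $\tau_u$ leaves the law of $d_{\mathcal H}$ unchanged. Now (F1) and Jensen's inequality give

$$\mathbb E\,d_{\mathcal H}\le C(\mathbb E\varrho^2)^{2/5}\sqrt{d/m}\le C\sigma^{1/5}p\,\varepsilon.$$

By (1), this is at most $\varepsilon/(100\gamma)$ for large $C_0$. Markov's inequality completes the proof. ∎

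**Proposition 2.** *For every block $b$, under $P_b$, $d_{\mathcal H}(S,S_T)\ge\varepsilon$ with probability at least $0.99$.*

*Proof.* Let $b=(t,j)$, and condition on the seed $\omega$, with codeword $g$. Define

$$\Gamma=\frac1m\sum_{u=(s,i)}\chi_t(s)\,g_i\,\frac{\operatorname{sgn}\tilde U_{u,j}-\operatorname{sgn}\tilde V_{u,j}}2 .$$

*Halfspaces detect $\Gamma$.* On the data points, each of the following $p+1$ signs is an affine function of the features:

- the $j$-th private bit, written as a sign;
- the $q$ signs $\omega_{r,\iota_r(i)}$;
- the $\ell$ factors of $\chi_t(s)$, one for each group of bits.

Call them $\zeta_0,\dots,\zeta_p$. For $\tau\in\{\pm1\}^{p+1}$, the classifier $h_\tau=\operatorname{sgn}\sum_r\tau_r\zeta_r$ lies in $\mathcal H$. By (F3), for uniform $\tau$,

$$\mathbb E_\tau\Big[h_\tau\prod_r\tau_r\Big]=\pm\eta_p\prod_r\zeta_r,$$

where the sign depends only on $p$. Averaging over each dataset and subtracting gives

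$$d_{\mathcal H}(S,S_T)\ge|\Gamma|/\sqrt{2p}. \tag{4}$$

*The mean.* Let $\psi(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. This function is odd and 1-Lipschitz. Given all the $Z$-variables, the $u$-th summand of $\Gamma$ has mean $\psi(\chi_t(s)g_i\tilde Z_{u,j})$.

The argument of $\psi$ here is $g_iZ_i^b/\sqrt k$ plus an independent centered Gaussian of variance $\sigma^2(1-1/k)$. The variable $g_iZ^b_i$ has the absolute value of an $\mathcal N(0,\sigma^2)$ variable, and an independent sign of mean $1/2$. With $v^2=1+\sigma^2(1-1/k)\le2$, we obtain

$$\mathbb E\Gamma=\mathbb E\,\psi\Big(\frac{g_iZ_i^b}{v\sqrt k}\Big)=\frac1\pi\arctan\frac{\sigma}{v\sqrt k}\ge\frac{\sigma}{6\sqrt k}.$$

*The variance.* Given the $Z$-variables, the summands are independent and bounded by one. So the conditional variance of $\Gamma$ is at most $1/m$. The conditional mean is $\frac1n\sum_i\Gamma_i$, where the variables

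$$\Gamma_i=\frac{g_i}k\sum_s\chi_t(s)\,\psi(\tilde Z_{(s,i),j})$$

are independent.

Each $\Gamma_i$ is an odd, $k^{-1/2}$-Lipschitz function of $(Z_i^{(t',j)})_{t'}$. If this vector were $\mathcal N(0,\sigma^2I)$, the Gaussian Poincaré inequality would give $\mathbb E\Gamma_i^2\le\sigma^2/k$. Its actual density is at most $3/2$ times that Gaussian density. Hence

$$\operatorname{Var}\Gamma\le\frac1m+\frac{3\sigma^2}{2kn}\le\frac2m.$$

By Chebyshev's inequality, $\Gamma\ge\sigma/(12\sqrt k)$ except with probability $288/(\sigma^2n)=288\cdot256/D\le0.01$. On this event, (4) and (2) give $d_{\mathcal H}\ge\sigma/(17\sqrt{pk})\ge\varepsilon$. ∎

### A.3 The cost of checking one block

Let $G$ be the standard Gaussian measure on $\mathbb R^n$, and let $\varphi$ be its density.

**Lemma 2.** *Let $\Delta=2e^{-\kappa/64}$. For all measurable $A,A'\subseteq\mathbb R^n$,*

$$|\mu_1(A\times A')-\mu_0(A\times A')|\le\Delta\sqrt{G(A)\,G(A')}.$$

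*Proof.* Put $f=\mathbf 1_A\sqrt\varphi$ and $f'=\mathbf 1_{A'}\sqrt\varphi$. We have the identity

$$\varphi(w)=e^{\|z\|^2/2}\sqrt{\varphi(w+z)\varphi(w-z)}.$$

For either law $\mu$ of a block, this identity and Plancherel's theorem give

$$\mu(A\times A')=\mathbb E\Big[e^{\|Z\|^2/2}\!\int f(w+Z)f'(w-Z)\,dw\Big]=\int\hat f(\xi)\,\overline{\hat{f'}(\xi)}\,M(\xi)\,d\xi,$$

where $M(\xi)=\mathbb E\exp(\|Z\|^2/2+2\mathrm i\langle Z,\xi\rangle)$. By Cauchy–Schwarz, it suffices to show that the multipliers of the two laws satisfy $|M_1(\xi)-M_0(\xi)|\le\Delta$ for every $\xi$.

Fix $\xi$ and let $Y\sim\mathcal N(0,\sigma^2/(1-\sigma^2))$. Write $\mathbb Ee^{2\mathrm i\xi_i|Y|}=\alpha_i+\mathrm i\beta_i$. Then $\alpha_i>0$ and $\alpha_i^2+\beta_i^2\le1$. Under the planted law,

$$\mathbb E\big[e^{Z_i^2/2+2\mathrm i\xi_iZ_i}\mid g\big]=(1-\sigma^2)^{-1/2}\big(\alpha_i+\tfrac{\mathrm i}2g_i\beta_i\big).$$

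Write $\alpha_i+\frac{\mathrm i}2\beta_i=r_ie^{\mathrm i\theta_i}$ with $|\theta_i|\le\pi/2$. The null law is the planted law with $g$ replaced by a uniform $g^*\in\{\pm1\}^n$. Therefore

$$|M_1-M_0|=(1-\sigma^2)^{-n/2}\,Q,\qquad Q=\Big(\prod_ir_i\Big)\big|\mathbb Ee^{\mathrm i\langle g,\theta\rangle}-\mathbb Ee^{\mathrm i\langle g^*,\theta\rangle}\big|.$$

*Case $\|\theta\|^2\ge\kappa/8$.* The inequality $\alpha_i^2+\beta_i^2\le1$ reads $r_i^2(1+3\sin^2\theta_i)\le1$. We have $1+3x\ge4^x$ on $[0,1]$, and $\sin^2\theta_i\ge4\theta_i^2/\pi^2$. Hence $r_i\le e^{-\theta_i^2/4}$, and $Q\le2e^{-\kappa/32}$.

*Case $\|\theta\|^2<\kappa/8$.* The variables $\langle g,\theta\rangle$ and $\langle g^*,\theta\rangle$ have the same moments up to the even order $\kappa$. Their $\kappa$-th moment is at most $(\kappa-1)!!\,\|\theta\|^\kappa$. Taylor expansion of $e^{\mathrm ix}$ and $r_i\le1$ give

$$Q\le\frac{2(\kappa-1)!!\,\|\theta\|^\kappa}{\kappa!}\le2\Big(\frac{e\|\theta\|^2}\kappa\Big)^{\kappa/2}\le2e^{-\kappa/2}.$$

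In both cases $Q\le2e^{-\kappa/32}$. Since $(1-\sigma^2)^{-n/2}\le e^{\sigma^2n}=e^{\kappa/64}$, the lemma follows. ∎

**Lemma 3.** *Consider a protocol whose inputs are the two halves $U,V$ of one block. Suppose it answers "close" with probability at least $0.89$ under $\mu_0$ and at most $0.11$ under $\mu_1$. Then, under $\mu_0$,*

$$I(U;\Pi\mid V,R)+I(V;\Pi\mid U,R)\ge\sigma^2\kappa/192.$$

*Proof.* Let $I_0=I(U,V;\Pi\mid R)$ under $\mu_0$, and let $K=\kappa/64$. We first show that $I_0\ge K/3$. Subscripts $0$ and $1$ on probabilities and expectations refer to $\mu_0$ and $\mu_1$.

Fix the public coins and a transcript $\pi$ with $\Pr_0(\pi)>0$. By the rectangle property of protocols,

$$L_\pi(U,V):=\frac{\Pr(\pi\mid U,V)}{\Pr_0(\pi)}=f(U)f'(V)$$

for some $f,f'\ge0$. For $j\in\mathbb Z$, let $A_j=\{2^j\le f<2^{j+1}\}$, and define $A'_j$ likewise from $f'$.

The sets $E_r=\bigcup_jA_j\times A'_{r-j}$, for $r\in\mathbb Z$, partition $\{L_\pi>0\}$. On $E_r$ we have $2^r\le L_\pi<2^{r+2}$. By Lemma 2 and Cauchy–Schwarz,

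$$|\mu_1(E_r)-\mu_0(E_r)|\le\Delta\sum_j\sqrt{G(A_j)G(A'_{r-j})}\le\Delta.$$

Consequently,

$$\frac{\Pr_1(\pi)}{\Pr_0(\pi)}=\mathbb E_1L_\pi\ge\sum_{r\le K}2^r\mu_1(E_r)\ge\frac14\,\mathbb E_0\big[L_\pi\mathbf 1\{L_\pi\le2^K\}\big]-2^{K+1}\Delta.$$

Multiply by $\Pr_0(\pi)$, sum over the transcripts that answer "close", and average over the public coins. This gives

$$0.11\ge\tfrac14\big(0.89-\Pr\nolimits_0(\log L_\Pi>K)\big)-2^{K+1}\Delta.$$

For large $D$, we have $2^{K+1}\Delta=4(2/e)^K\le0.01$. Hence $\Pr_0(\log L_\Pi>K)\ge0.41$.

The mean of $\log L_\Pi$ under $\mu_0$ is $I_0$. Its negative part has mean at most $\max_{0<x\le1}x\log(1/x)<1$. Thus $I_0\ge0.41K-1\ge K/3$.

It remains to pass from $I_0$ to leakage. Under $\mu_0$, the pairs $(U_i,V_i)$ have correlation $\rho=(1-\sigma^2)/(1+\sigma^2)$. Let $\bar\mu$ be the common marginal law of $U$ and $V$. Let $\lambda$ be the conditional law of $(U,V)$ given $(\Pi,R)$, with marginals $\lambda_U$ and $\lambda_V$.

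Take $f=(d\lambda_U/d\bar\mu)^{1/(1+\rho)}$ and $f'=(d\lambda_V/d\bar\mu)^{1/(1+\rho)}$. By (F4), $\mathbb E_0[ff']\le1$. The variational formula for relative entropy now gives

$$\mathrm{KL}(\lambda\|\mu_0)\ge\mathbb E_\lambda\log(ff')=\frac{\mathrm{KL}(\lambda_U\|\bar\mu)+\mathrm{KL}(\lambda_V\|\bar\mu)}{1+\rho}.$$

Averaging over $(\Pi,R)$, we get $I(U;\Pi\mid R)+I(V;\Pi\mid R)\le(1+\rho)I_0$. By the chain rule, the quantity in the lemma equals

$$2I_0-I(U;\Pi\mid R)-I(V;\Pi\mid R)\ge(1-\rho)I_0\ge\sigma^2K/3. \qquad ∎$$

### A.4 Adding up the blocks

*Proof of Theorem 1.* Fix a tester and order the $kD$ blocks. For each block $b$, we build a protocol with input $(U^b,V^b)$:

1. The parties publicly sample $U^{<b}$ and $V^{>b}$ from their null marginals.
2. The source privately samples $U^{>b}$ given $V^{>b}$, using the null law.
3. The learner privately samples $V^{<b}$ given $U^{<b}$, using the null law.
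4. They form their datasets and run the tester.

If the input has law $\mu_0$, the datasets have law $P_0$. If it has law $\mu_1$, they have law $P_b$. By Propositions 1 and 2, Lemma 3 applies. With $R_b=(R,U^{<b},V^{>b})$, it gives, under $P_0$,

$$I(U^b;\Pi\mid V^b,R_b)+I(V^b;\Pi\mid U^b,R_b)\ge\sigma^2\kappa/192.$$

Given $(V^b,R_b)$, the variables $V^{<b}$ are independent of $U^b$. The first term is therefore at most $I(U^b;\Pi\mid U^{<b},V,R)$. In the same way, the second is at most $I(V^b;\Pi\mid V^{>b},U,R)$. Summing over $b$ by the chain rule,

$$I(U;\Pi\mid V,R)+I(V;\Pi\mid U,R)\ge kD\cdot\frac{\sigma^2\kappa}{192}=\frac{\sigma^2kD^2}{768}.$$

The tester sees only the datasets, and $S_T$ is a function of $V$. Hence

$$I(U;\Pi\mid V,R)=H(\Pi\mid V,R)-H(\Pi\mid S,S_T,R)\le I(S;\Pi\mid S_T,R).$$

The symmetric inequality holds for the other term. By (2), (3) and $p\le\sigma^{-1/5}$,

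$$\operatorname{Leak}_{P_0}\ge\frac{\sigma^2kD^2}{768}\ge\frac{\sigma^4d^2}{Cp^3\varepsilon^2}\ge\frac{\sigma^5d^2}{C\varepsilon^2}.$$

Since $\sigma>\frac12(C_0\Lambda)^{-6}$, the theorem follows. ∎

## B. Proofs of the corollaries

*Proof of Corollary 1.* Sending a subsample gives all three upper bounds. Theorem 1 gives the first lower bound. An estimate to within $\varepsilon$ yields a $(5\varepsilon,2)$-tester, which gives the second.

For the third, we use the label-flipping identity of Konstantinov and Lampert (2019). After the source flips its labels, the error of $h$ on the union is

$$\tfrac12\big(1-\operatorname{err}_S(h)+\operatorname{err}_{S_T}(h)\big).$$

The class $\mathcal H$ is closed under negation on the cube, so the minimum of this error is $\frac12(1-d_{\mathcal H})$. An $\varepsilon$-optimal $h$ therefore satisfies

$$d_{\mathcal H}-2\varepsilon\le\operatorname{err}_S(h)-\operatorname{err}_{S_T}(h)\le d_{\mathcal H}.$$

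By Sauer's lemma, there are $2^{O(d^2)}$ halfspaces on the cube. Sharing $h$ and its two errors thus costs $O(d^2+\log m)$ bits. For $m\le d/\varepsilon^2$ and small enough $\varepsilon_0$, this is less than half the lower bound for estimation to within $2\varepsilon$. ∎

*Proof of Corollary 2.* For the upper bound, run the protocol of Section 3.2 on each link.

For the lower bound, draw $S_T$ from its marginal under $P_0$. Draw $S_1,\dots,S_N$ independently from the conditional law of $S$ given $S_T$. Outside the support of $S_T$, define this conditional law arbitrarily.

Fix $i$. Knowing $S_T$, the learner can privately sample and simulate all sources other than $i$. The traffic on link $i$, followed by the verdict on source $i$, is then a two-party tester. Marking whose turn it is costs at most a constant factor. Its inputs have law $P_0$, so by Theorem 1 the expected traffic on link $i$ is $\Omega(d^2/\varepsilon^2)$. Summing over $i$ proves the claim. ∎
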